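# ON LEVERAGE AND THE SMALLEST POSSIBLE BAHADUR REMAINDER

Claude

*Autonomous unpublished manuscript*

We ask how closely any estimator in a fixed-design linear model can follow the linear approximation to an *M*-estimator with a nonlinear score function $\psi$. Let the errors be independent with a common known law having finite Fisher information and fourth moment, and let $\psi$ have a smooth expectation and mean square smoothness exponent exactly $\alpha$. We show that the least mean squared remainder lies between constant multiples of $\sum|c_j|^2h_j^{\alpha/2}$, where the $h_j$ are the leverages and the $c_j$ are the standardised least-squares weights. The constants do not depend on the sample size $n$, the dimension $p$ or the design. In balanced designs the remainder for the whole parameter can therefore be made negligible if and only if $p^2/n\to0$ for Lipschitz $\psi$, and if and only if $p^3/n\to0$ for the quantile score. For one contrast, an arbitrary design and nonnormal errors, the Cramér–Rao bound is asymptotically attainable if and only if $\sum c_j^2h_j\to0$. Under a centring condition on the weights, it is then attainable without knowing the error law. We also find the leading constant when $\psi$ is smooth, the errors satisfy a Poincaré inequality and the largest leverage tends to zero.

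*AMS subject classifications.* 62J05, 62F12, 62F35, 62G20.

*Key words and phrases.* Adaptive estimation, asymptotic linearity, information inequality, large $p$ asymptotics, leverage, one-step estimators, statistical curvature.

## 1. Introduction

Consider, for each $n$, the linear model
$$Y_j=x_j^\top\theta+e_j,\qquad 1\le j\le n,\tag{1.1}$$
where the $x_j^\top$ are the rows of a fixed $n\times p$ matrix $X$ of rank $p$ and the errors are independent with distribution $F$. The design and $p$ may change with $n$, but $F$ does not. We reparametrise so that $X^\top X=I$, and write $H=XX^\top$ and $h_j=H_{jj}$.

The parameter of interest is $A\theta$, where $A$ is a $q\times p$ matrix with orthonormal rows. Any $q$ linearly independent contrasts take this form after standardisation. With $c_j=Ax_j$, the least-squares estimator is $\sum c_jY_j$, and
$$\sum_j|c_j|^2=q,\qquad |c_j|^2\le h_j\le1.$$

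The distribution theory of an *M*-estimator $T$ rests on the Bahadur representation
$$T-A\theta=S+R,\qquad S=\sum_jc_j\psi(e_j).\tag{1.2}$$
Here $\psi$ is the score function divided by its expected derivative, and the task is to show that $R$ is small.

For smooth $\psi$ and increasing $p$, this problem was studied by Huber (1973), Yohai and Maronna (1979), Portnoy (1985) and Mammen (1989). Welsh (1989) admitted nonsmooth $\psi$ through an exponent $\alpha\in(0,2]$, equal to 2 for Lipschitz scores and to 1 for regression quantiles. Apart from logarithms, his bound on the squared remainder of a contrast is $p(p/n)^{\alpha/2}$, which leads to the conditions $p^2/n\to0$ and $p^3/n\to0$. He observed that this is $p$ times the fixed-dimensional rate [for quantiles, that of Kiefer (1967)] at sample size $n/p$, but gave no lower bound.

He and Shao (2000) obtained a remainder negligible in Euclidean norm at essentially these rates. Later work on quantiles treats series regression [Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019)], smoothed scores [He, Pan, Tan and Zhou (2023)] and panels [Arellano, Higgins and Weidner (2026), Chiang and Wu (2026)]. When $p/n$ has a positive limit, the classical variance formula fails for Gaussian designs [Bean, Bickel, El Karoui and Yu (2013), Donoho and Montanari (2016)], although normality survives for a class of fixed designs [Lei, Bickel and El Karoui (2018)].

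These results concern particular estimators or classes of estimators. They leave open which restrictions are imposed by the model itself. To address this, we let (1.2) define $R$ for an arbitrary estimator $T$, which may depend on $F$, and put
$$\rho=\inf_T\sup_\theta E|R|^2,\qquad \kappa_\alpha=\sum_j|c_j|^2h_j^{\alpha/2}.$$
Suppose that $F$ has finite Fisher information $\mathcal I$ and finite fourth moment, and that $\psi$ is nonlinear, has exponent exactly $\alpha$ and has a smooth expectation, in the sense of Section 2. Our main result, Theorem 4.2, is that
$$k\kappa_\alpha\le\rho\le C\kappa_\alpha\tag{1.3}$$
for all $n$, $p$, $X$ and $A$, with positive constants depending only on $F$ and $\psi$. There is no growth condition and no logarithmic factor.

For the whole parameter, $\kappa_\alpha=\sum h_j^{1+\alpha/2}\ge p(p/n)^{\alpha/2}$, and the two sides have the same order for balanced designs, that is, when $\max h_j=O(p/n)$. Thus Welsh's expression is the exact order of the best Euclidean remainder in such designs. In particular, for no design can any estimator satisfy the quantile representation with $|R|=o_p(1)$, uniformly in $\theta$, unless $p^3/n\to0$. For one contrast and equal leverages the order is $(p/n)^{\alpha/2}$, so the factor $p$ can be removed entirely.

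Taking the efficient score turns these into statements about efficiency. The minimax mean squared error of a contrast exceeds the Cramér–Rao bound $1/\mathcal I$ by an amount of exact order $\kappa_2$ for logistic errors and $\kappa_1$ for double exponential errors. For every nonnormal $F$ with finite information and fourth moment, the bound is asymptotically attainable if and only if $\kappa_2\to0$. This can happen when $p/n\to1$ and most leverages equal one.

Two further results refine this criterion. For smooth scores, under a Poincaré inequality and Huber's condition $\max h_j\to0$, we find the leading term of $\rho$. This extends the second-order variance formula of Efron (1975) to such designs. We also show that, under a centring condition, the Cramér–Rao bound can be attained without knowing $F$, which extends the adaptivity of slopes [Bickel (1982)] for errors with four moments.

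The lower bounds require no moments of $F$. The upper bounds are attained by modified one-step estimators, and we make no corresponding claim for ordinary *M*-estimators. The estimator attaining (1.3) uses $F$, and for unknown $F$ we prove only first-order efficiency. Some moment condition is needed, but we do not determine the weakest one.

The conditions are collected in Section 2. Section 3 contains the lower bounds and Section 4 the matching upper bounds. The leading constant is found in Section 5, and unknown $F$ is treated in Section 6.

## 2. Conditions

We write $e=(e_1,\dots,e_n)^\top$ and apply scalar functions to vectors coordinatewise. The Euclidean and Frobenius norms are $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|Z\|_r=(E|Z|^r)^{1/r}$. Unless stated otherwise, $C$ and $k$ are positive constants depending only on $F$ and $\psi$.

The basic conditions are:

**(C.1)** $F$ has an absolutely continuous density $f$, and $\psi_F=-f'/f$ satisfies $\mathcal I=E\psi_F(e_1)^2<\infty$.

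**(C.2)** $E\psi(e_1)=0$, $E\psi(e_1)^2<\infty$ and $E\psi(e_1)\psi_F(e_1)=1$.

**(C.3)** $Ee_1^4<\infty$ and $Ee_1=0$. We put $\sigma^2=Ee_1^2$.

When $F$ is known, centring and scaling constants can be absorbed into $T$ and $\psi$. The equalities in (C.2) and (C.3) are then only normalisations.

The next two conditions are versions of Welsh's (C.2) and (C.6) that are uniform over shifts:

**(C.4)** $\psi$ is locally integrable and, for some $\alpha\in(0,2]$, all $x$ and all $|t|\le1$,
$$E\{\psi(e_1+x+t)-\psi(e_1+x)\}^2\le C|t|^\alpha.$$

**(C.5)** $\Lambda(x)=E\psi(e_1+x)$ has a Lipschitz derivative, and $\Lambda'(0)=1$.

Least squares has no remainder, so a lower bound must exclude linear $\psi$. It must also require that $\alpha$ is not understated:

**(C.6)** On some open interval where $f>0$, $\psi$ is not almost everywhere equal to an affine function.

**(C.7)** If $\alpha=2$, then (C.6) holds. If $\alpha<2$, there is a compact interval $J$ on which $f>0$ such that $\int_J(\Delta_t\psi)^2\ge kt^\alpha$ for all small $t>0$, where
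$$\Delta_t\psi(x)=\psi(x+t)-2\psi(x)+\psi(x-t).$$

Given (C.1) and (C.2), a Lipschitz $\psi$ satisfies (C.4) and (C.5) with $\alpha=2$, because $\int|f'|\le\mathcal I^{1/2}$. If $\psi$ has bounded variation and $f$ is Lipschitz, both hold with $\alpha=1$, because $\Lambda'(x)=\int f(y-x)\,d\psi(y)$. In that case (C.7) holds if $\psi$ jumps at a point where $f>0$. These cases include Huber's score and the quantile scores.

The efficient score $\psi_F/\mathcal I$ satisfies (C.6) whenever $F$ is not normal. Otherwise $\log f$ would be a polynomial of degree at most two on each component of $\{f>0\}$, and continuity of $f$ would force that component to be $\mathbb R$.

In Section 5 we also use:

**(C.8)** $\psi$ has bounded derivatives of orders one to three, and $\operatorname{Var}g(e_1)\le CEg'(e_1)^2$ for all continuously differentiable $g$.

In Section 6, where $q=1$, we use:

**(C.9)** There is a positive sequence $\eta\to0$ such that, with $\mathcal G=\{j:h_j\le\eta\}$ and $N=\operatorname{card}\mathcal G$,
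$$\sum_{j\notin\mathcal G}c_j^2+N^{-1}\Big(\sum_{j\in\mathcal G}c_j\Big)^2\to0.$$

Condition (C.9) implies $\kappa_2\to0$. The converse holds for a slope contrast, meaning $\sum c_j=0$, provided that $\liminf N/n>0$ for some $\eta\to0$. To see this, enlarge $\eta$ so that $\eta\ge\kappa_2^{1/2}$. The two terms are then at most $\kappa_2^{1/2}$ and $(n/N)\kappa_2^{1/2}$. The proviso is automatic when $p/n\to0$.

We record three elementary facts. First, for $0<t\le1$ let $\psi_t(x)=(2t)^{-1}\int_{-t}^t\psi(x+s)\,ds$. Under (C.4) and (C.5),
$$E(\psi_t-\psi)^2(e_1)\le Ct^\alpha,\qquad \sup_xE\psi_t'(e_1+x)^2\le Ct^{\alpha-2},\qquad |E\psi_t'(e_1)-1|\le Ct.\tag{2.1}$$
Moreover, $E\psi_t(e_1+x)$ has derivative $E\psi_t'(e_1+x)=\{\Lambda(x+t)-\Lambda(x-t)\}/(2t)$, which is Lipschitz uniformly in $t$.

Second, for vectors $B_{jl}$ and functions $g_j,\tilde g_l$ of mean zero,
$$E\Big|\sum_{j\ne l}B_{jl}g_j(e_j)\tilde g_l(e_l)\Big|^2\le2\sum_{j\ne l}|B_{jl}|^2Eg_j(e_1)^2E\tilde g_l(e_1)^2,\tag{2.2}$$
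since the $(j,l)$ term is correlated only with itself and the $(l,j)$ term.

Third, independent random vectors of mean zero satisfy
$$E\Big|\sum Z_j\Big|^4\le3\Big(\sum E|Z_j|^2\Big)^2+\sum E|Z_j|^4.\tag{2.3}$$

## 3. Lower bounds for the remainder

The Cramér–Rao argument moves $\theta$ in a fixed direction. We move it in a direction that depends on the errors. Weighted forms of the van Trees inequality are well known [Bobrovsky, Mayer-Wolf and Zakai (1987), Gill and Levit (1995)], and Artstein, Ball, Barthe and Naor (2004) used variable directions to bound the information in a marginal distribution. What is specific to the present problem is the choice (3.2), which isolates each leverage.

Let $E_\tau$ denote expectation when $\theta$ is $N(0,\tau^2I)$ and independent of $e$. Call a bounded function $\varphi$ *admissible* if $f\varphi$ is absolutely continuous and $\varphi^*=-(f\varphi)'/f$ belongs to $L^2(F)$. Then $E\varphi^*(e_1)=0$. Every bounded Lipschitz function is admissible, with $\varphi^*=\psi_F\varphi-\varphi'$.

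A *field* is a finite sum of terms $v=z\varphi(e_l)$, with $z\in\mathbb R^p$ and $\varphi$ admissible. For one such term put
$$D_v=(x_l^\top z)\varphi^*(e_l)+\sum_{j\ne l}(x_j^\top z)\psi_F(e_j)\varphi(e_l),$$
and extend the definition by addition.

**LEMMA 3.1.** *Suppose that (C.1) holds. Let $g(y,\theta)$ be measurable and locally absolutely continuous in each coordinate of $\theta$, with $E_\tau g(Y,\theta)^2$ and $E_\tau|\nabla_\theta g(Y,\theta)|$ finite. Then, for every field $v$,*
$$E_\tau\{g\,(D_v-\tau^{-2}\theta^\top v)\}=-E_\tau\{v^\top\nabla_\theta g\}.$$
*Also, $\|\tau^{-2}\theta^\top v\|_2=\tau^{-1}\|v\|_2$.*

**PROOF.** Let $\pi(y,\theta)$ be the joint density. The derivatives of $f$ and $f\varphi$ vanish almost everywhere on $\{f=0\}$. The product rule therefore shows that the divergence in $\theta$ of $v(y-X\theta)\pi(y,\theta)$ is $(D_v-\tau^{-2}\theta^\top v)\pi$ almost everywhere. Integrate by parts in each coordinate of $\theta$. There are no boundary terms, since $gv\pi$ and its derivatives in $\theta$ are integrable. The last assertion follows from the independence of $\theta$ and $e$. □

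Let $\mathcal U$ consist of the continuously differentiable functions $u$ with compact support in $\{f>0\}$, with $u'$ absolutely continuous and $u''$ square integrable. For $h>0$ define
$$\omega(h)=\sup_{u\in\mathcal U}\Big\{2\int\psi u''-\int\frac{(u'')^2}{f}-\frac{2\mathcal I}{h}\int\frac{(u')^2}{f}\Big\}.\tag{3.1}$$
If $h_j=0$, then $x_j$ and $c_j$ vanish, and terms multiplied by them are omitted.

**THEOREM 3.1.** *Suppose that (C.1) and (C.2) hold. For every design and every estimator $T$,*
$$\sup_\theta E|R|^2\ge\sum_j|c_j|^2\omega(h_j).$$
*If $\psi=\psi_F/\mathcal I$, then also*
$$\sup_\theta E|T-A\theta|^2\ge q/\mathcal I+\sum_j|c_j|^2\omega(h_j).$$

**PROOF.** We may assume that $\sup_\theta E|T-A\theta|^2<\infty$. Choose $u_l\in\mathcal U$ and put $\varphi_l=u_l'/f$. This function is admissible, has mean zero and satisfies $\varphi_l^*=-u_l''/f$. The columns of the $p\times q$ matrix
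$$V=\sum_lh_l^{-1}x_lc_l^\top\varphi_l(e_l)\tag{3.2}$$
are fields. The corresponding variables $D_v$ form the vector
$$D=\sum_lc_l\varphi_l^*(e_l)+\sum_{j\ne l}c_lh_l^{-1}H_{jl}\psi_F(e_j)\varphi_l(e_l).$$
The double sum is uncorrelated with every function of a single error. Using (2.2) and $\sum_jH_{jl}^2=h_l$, we obtain
$$\begin{aligned}-ES^\top D&=\sum_l|c_l|^2\int\psi u_l'',\\ E|D|^2&\le\sum_l|c_l|^2\Big\{\int\frac{(u_l'')^2}{f}+\frac{2\mathcal I}{h_l}\int\frac{(u_l')^2}{f}\Big\}.\end{aligned}\tag{3.3}$$

Apply Lemma 3.1 to each coordinate of $T-A\theta$ and the corresponding column of $V$. As $\tau\to\infty$,
$$E_\tau(T-A\theta)^\top D\to E\operatorname{tr}(AV)=0.$$
Since $|R|^2\ge2R^\top D-|D|^2$, it follows that
$$\liminf_{\tau\to\infty}E_\tau|R|^2\ge-2ES^\top D-E|D|^2.\tag{3.4}$$
Optimising over each $u_l$ proves the first assertion.

If $\psi=\psi_F/\mathcal I$, the constant fields forming the columns of $A^\top/\mathcal I$ give $D=S$. Lemma 3.1 now yields $E_\tau(T-A\theta)^\top S\to q/\mathcal I=E|S|^2$. Hence
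$$E_\tau|T-A\theta|^2-E_\tau|R|^2\to q/\mathcal I,\tag{3.5}$$
and the second assertion follows from (3.4). □

**LEMMA 3.2.** *Suppose that (C.1), (C.2) and (C.7) hold. There are functions $u_{(h)}\in\mathcal U$, $0<h\le1$, supported in one compact subset of $\{f>0\}$, such that*
$$\int\psi u_{(h)}''\ge kh^{\alpha/2},\qquad \int(u_{(h)}'')^2+h^{-1}\int(u_{(h)}')^2\le Ch^{\alpha/2}.$$
*Consequently $\omega(h)\ge kh^{\alpha/2}$ for some $k>0$.*

**PROOF.** A function that annihilates the second derivatives of all test functions on an interval is affine there. Thus (C.6) provides $u\in\mathcal U$ with $\int\psi u''=1$. For $\alpha=2$, take $u_{(h)}=hu$.

For $\alpha<2$, put $t=t_0h^{1/2}$ with $t_0$ fixed and small. Let $g$ be the positive multiple of $1_J\Delta_t\psi$ with $\int g^2=h^{\alpha/2}$. Let $u_{(h)}$ be the convolution of $g$ with $(t-|x|)_+$. Then $u_{(h)}''=\Delta_tg$, so
$$\int\psi u_{(h)}''=\int g\,\Delta_t\psi\ge kh^{\alpha/2}.$$
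Also, $\int(u_{(h)}'')^2\le16\int g^2$ and $\int(u_{(h)}')^2\le4t^2\int g^2$.

For the last assertion, insert a small fixed multiple of $u_{(h)}$ in (3.1). □

A bound in mean square could be due to rare events. The next result shows that the obstruction persists for convergence in probability.

**THEOREM 3.2.** *Suppose that (C.1) holds, and consider any sequence of designs, matrices $A$ and estimators $T$.*

*(i) Under (C.2), (C.4), (C.5) and (C.7), if $|R|\to0$ in probability uniformly in $\theta$, then $\kappa_\alpha\to0$.*

*(ii) Under (C.2) and (C.6), if $q=1$ and $R\to0$ in probability uniformly in $\theta$, then $\kappa_2\to0$.*

*(iii) If $q=1$, $F$ is not normal and $T-A\theta\to N(0,1/\mathcal I)$ in distribution uniformly in $\theta$, then $\kappa_2\to0$.*

**PROOF.** Take $\tau=n$. By uniformity, the assumed convergence also holds when $\theta$ has its prior distribution. All expectations below are taken under that model.

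(i) Put $s^2=\kappa_\alpha$ and suppose that $s$ is bounded away from zero along a subsequence. Constants may now depend on this bound. Use (3.2) with $u_l=u_{(h_l)}$. By (3.3) and Lemma 3.2,
$$-ES^\top D\ge ks^2,\qquad \|D\|_2+\|V\|_2\le Cs.$$
The summands of $V$ are uniformly bounded, because $|c_l|\le h_l^{1/2}$ and $\sup|u_l'|\le\int|u_l''|\le C$. Hence (2.3) gives $\|V\|_4\le Cs$.

Fix $\delta\in(0,1)$ and let $\tilde\psi_j=\psi_t$ with $t=\delta h_j^{1/2}$. Put
$$\tilde S=\sum_jc_j\{\tilde\psi_j(e_j)-E\tilde\psi_j(e_j)\},\qquad \tilde R=T-A\theta-\tilde S.$$
By (2.1), $\|S-\tilde S\|_2\le C\delta^{\alpha/2}s$. Since $A=\sum c_jx_j^\top$, the Jacobian of $\tilde R$ in $\theta$, with $Y$ fixed, is
$$W=\sum_jc_jx_j^\top\{\tilde\psi_j'(e_j)-1\}.$$
Again by (2.1), $E|W-EW|^2\le C\delta^{\alpha-2}s^2$. As $\|X\|=1$, we also have $|EW|^2\le C\sum|c_j|^2h_j\le Cs^2$. Independence and integration by parts give
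$$-E\operatorname{tr}(WV)=\sum_l|c_l|^2\int\tilde\psi_lu_l''=-E\tilde S^\top D\ge(k-C\delta^{\alpha/2})s^2.\tag{3.6}$$

Fix $M\ge1$. Let $b:\mathbb R^q\to\mathbb R^q$ be a continuously differentiable radial truncation that has Lipschitz constant one, is bounded by $2Ms$ and equals the identity on $\{|z|\le Ms\}$. Lemma 3.1 gives
$$E\,b(\tilde R)^\top(D-\tau^{-2}V^\top\theta)=-E\operatorname{tr}\{\nabla b(\tilde R)WV\}.$$
The left side is at most $C\delta^{\alpha/2}s^2+o(s^2)$, because $\|b(R)\|_2=o(s)$. The right side differs from $-E\operatorname{tr}(WV)$ by at most
$$2\|W\|_2\|V\|_4\,P(|\tilde R|>Ms)^{1/4}\le C\delta^{\alpha/2-1}\{M^{-1/2}+o(1)\}s^2.$$
With (3.6), this gives $k\le C\delta^{\alpha/2}+C\delta^{\alpha/2-1}M^{-1/2}$. Choosing $\delta$ small and then $M$ large yields a contradiction.

(ii) Use (3.2) with $u_l=h_lu$, where $\int\psi u''=1$. Then $ESD=-\kappa_2$ and $\|D\|_2+\|V\|_2\le C$. The variable $AV=\sum c_l^2(u'/f)(e_l)$ is bounded and has mean zero.

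Let $b(z)=M\tanh(z/M)$ and apply Lemma 3.1 to $b(T-A\theta)$. Both $b$ and $b'$ are bounded and Lipschitz, and $R\to0$ in probability. Therefore
$$E\{b(S)D\}=E\{b'(S)AV\}+o(1),$$
so that
$$\kappa_2\le C\|S-b(S)\|_2+CE|1-b'(S)|+o(1).$$
The variables $S^2$ are uniformly integrable, as is seen by truncating $\psi$ and using (2.3). The first two terms thus tend to zero as $M\to\infty$, uniformly in $n$.

(iii) Take $\psi=\psi_F/\mathcal I$, put $Z=T-A\theta$, and keep $b$ as in (ii). The constant field $A^\top/\mathcal I$ gives $E\{b(Z)S\}=Eb'(Z)/\mathcal I+o(1)$. If $Z_0$ is $N(0,1/\mathcal I)$, then
$$E\{b(Z)-S\}^2\to Eb(Z_0)^2-2Eb'(Z_0)/\mathcal I+1/\mathcal I.$$
This limit tends to zero as $M\to\infty$. Since $Z$ is tight, $R\to0$ in probability under the prior. That is all the proof of (ii) uses, and (C.6) holds because $F$ is not normal. □

## 4. Asymptotic linearity and one-step estimators

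Welsh's factor $p$ comes from taking a supremum of the *M*-process over a $p$-dimensional ball. We instead evaluate the process at the deleted least-squares residuals and bound its variance.

Two lemmas handle the centred and the expected parts of the process. Both allow complex values. The first is a discrete form of a standard bound for the Skorokhod integral [Nualart (2006)]. Write $E^{(l)}$ for integration over $e_l$ alone.

**LEMMA 4.1.** *If the $Z_j$ are square integrable functions of $e$ with $E^{(j)}Z_j=0$, then*
$$E\Big|\sum_jZ_j\Big|^2\le\sum_j\sum_lE|Z_j-E^{(l)}Z_j|^2.$$

**PROOF.** The orthogonal Hoeffding decomposition $Z_j=\sum_BZ_{j,B}$ involves only sets $B$ containing $j$. Thus the left side is
$$\sum_BE\Big|\sum_{j\in B}Z_{j,B}\Big|^2\le\sum_j\sum_B\operatorname{card}(B)\,E|Z_{j,B}|^2.$$
Now use $E|Z_j-E^{(l)}Z_j|^2=\sum_{B\ni l}E|Z_{j,B}|^2$. □

**LEMMA 4.2.** *Suppose that (C.3) holds. Let $P$ be a matrix with rows $P_j^\top$. Suppose that $g_j'(0)=0$ and that $g_j'$ has Lipschitz constant $L_j$. Then*
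$$\operatorname{Var}\sum_jg_j(P_j^\top e)\le C\|P\|^2\sum_jL_j^2|P_j|^2.$$

**PROOF.** Denote the sum by $U$, and let $U_l$ be its value when $e_l$ is set to zero. The inequality of Efron and Stein (1981) states that $\operatorname{Var}U\le\sum_lE|U-E^{(l)}U|^2$, and this is at most $\sum_lE|U-U_l|^2$.

The derivative $\partial_lU$ is Lipschitz in $e_l$ with constant $b_l=\sum_jL_jP_{jl}^2$. If $d_l$ is its value at $e_l=0$, then
$$|U-U_l|\le|e_l||d_l|+b_le_l^2/2,\qquad |d_l|\le|\partial_lU|+b_l|e_l|.$$
As $d_l$ is independent of $e_l$, we obtain $E|U-U_l|^2\le C(E|\partial_lU|^2+b_l^2)$. Finally,
$$E|\nabla U|^2\le\sigma^2\|P\|^2\sum_jL_j^2|P_j|^2,$$
and the Cauchy–Schwarz inequality gives $b_l^2\le\|P\|^2\sum_jL_j^2P_{jl}^2$. □

For $h_j\le1/2$, the deleted residual is
$$r_j=\frac{Y_j-(HY)_j}{1-h_j}=e_j-\xi_j,\qquad \xi_j=\sum_lG_{jl}e_l,$$
where $G_{jl}=H_{jl}/(1-h_j)$ for $l\ne j$ and $G_{jj}=0$. Set the remaining rows of $G$ to zero. Then $\xi_j$ is independent of $e_j$, and
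$$\sum_lG_{jl}^2\le2h_j,\qquad\|G\|\le2.\tag{4.1}$$

**THEOREM 4.1.** *Suppose that (C.3) holds. Let $\varphi_j\in L^2(F)$ be locally absolutely continuous, with $\sup_xE|\varphi_j'(e_1+x)|^2\le B_j$. Suppose that the derivative of $x\mapsto E\varphi_j(e_1+x)$ has Lipschitz constant at most $B_j^{1/2}$, and let $\lambda_j$ be its value at zero. Then, for any weights $w_j$ and with sums over $\{j:h_j\le1/2\}$,*
$$\operatorname{Var}\sum_jw_j\{\varphi_j(r_j)-\varphi_j(e_j)+\lambda_j\xi_j\}\le C\sum_jw_j^2h_jB_j.$$

**PROOF.** Put $g_j(t)=E\{\varphi_j(e_1-t)-\varphi_j(e_1)\}$ and
$$Z_j=w_j\{\varphi_j(e_j-\xi_j)-\varphi_j(e_j)-g_j(\xi_j)\}.$$
Then $E^{(j)}Z_j=0$. By Minkowski's inequality,
$$E|\varphi_j(e_1-t)-\varphi_j(e_1-s)|^2\le B_j(t-s)^2.$$
Conditioning on the errors other than $e_j$ gives $E|Z_j|^2\le w_j^2B_jE\xi_j^2$. For $l\ne j$, comparison with the value of $Z_j$ at $e_l=0$ gives in the same way
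$$E|Z_j-E^{(l)}Z_j|^2\le w_j^2B_j\sigma^2G_{jl}^2.$$
By Lemma 4.1 and (4.1), $E|\sum Z_j|^2\le4\sigma^2\sum w_j^2h_jB_j$.

What remains is $\sum w_j\{g_j(\xi_j)+\lambda_j\xi_j\}$. Lemma 4.2 applies to it with $P=G$ and $L_j=|w_j|B_j^{1/2}$. □

We now smooth the score of each observation at the scale of its own leverage. Put $\varphi_j(x)=\psi_t(x)-x$ with $t=h_j^{1/2}$, and define
$$\tilde\theta=X^\top Y+\sum_{h_j\le1/2}x_j\{\varphi_j(r_j)-E\varphi_j(r_j)\}.\tag{4.2}$$
The expectations depend on $F$ and $X$ but not on $\theta$. This is a smoothed and recentred version of the type II one-step estimator of Bickel (1975). It is unbiased and regression equivariant.

**THEOREM 4.2.** *Suppose that (C.1)–(C.5) and (C.7) hold. There are positive constants $k$ and $C$, depending only on $F$ and $\psi$, such that*
$$k\kappa_\alpha\le\rho\le C\kappa_\alpha$$
*for all $n$, $p$, $X$ and $A$. The upper bound is attained by $A\tilde\theta$ and does not require (C.7). If $\psi=\psi_F/\mathcal I$, the same bounds hold for*
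$$\inf_T\sup_\theta E|T-A\theta|^2-q/\mathcal I.$$

**PROOF.** The lower bounds follow from Theorem 3.1 and Lemma 3.2.

For the upper bound it suffices to treat each row of $A$, so let $q=1$. By (2.1), Theorem 4.1 applies with $B_j=Ch_j^{\alpha/2-1}$ and $|\lambda_j|\le Ch_j^{1/2}$. The remainder of $A\tilde\theta$ has mean zero and differs by a constant from
$$\begin{aligned}&\sum_{h_j>1/2}c_j\{e_j-\psi(e_j)\}+\sum_{h_j\le1/2}c_j\{\varphi_j(e_j)+e_j-\psi(e_j)\}\\&\quad+\sum_{h_j\le1/2}c_j\{\varphi_j(r_j)-\varphi_j(e_j)+\lambda_j\xi_j\}-\sum_{h_j\le1/2}c_j\lambda_j\xi_j.\end{aligned}$$
The first sum has variance at most $C\sum_{h_j>1/2}c_j^2\le C\kappa_\alpha$. The second and third have variance at most $C\kappa_\alpha$, by (2.1) and Theorem 4.1 respectively. The fourth has variance at most $\sigma^2\|G\|^2\sum c_j^2\lambda_j^2\le C\kappa_2\le C\kappa_\alpha$.

For an equivariant estimator neither expectation in (3.5) depends on $\tau$, so (3.5) is an identity. This gives the last assertion. □

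**THEOREM 4.3.** *Suppose that (C.1) and (C.3) hold, and consider any sequence of designs and matrices $A$. Convergence is understood to be uniform in $\theta$.*

*(i) Under (C.2), (C.4), (C.5) and (C.7), some estimator has $|R|\to0$ in probability if and only if $\kappa_\alpha\to0$.*

*(ii) If $q=1$ and (C.2) and (C.6) hold, some estimator has $R\to0$ in probability if and only if $\kappa_2\to0$.*

*(iii) If $q=1$ and $F$ is not normal, some estimator satisfies $T-A\theta\to N(0,1/\mathcal I)$ in distribution if and only if $\kappa_2\to0$.*

**PROOF.** Necessity is Theorem 3.2, and sufficiency in (i) is Theorem 4.2.

For (ii), approximate $\psi$ in $L^2(F)$ by a smooth compactly supported function. Centre and rescale it to obtain a function $\chi$ satisfying (C.2). It also satisfies (C.4) and (C.5) with $\alpha=2$. The estimator (4.2) based on $\chi$ shows that
$$\rho^{1/2}\le\|(\psi-\chi)(e_1)\|_2+C_\chi\kappa_2^{1/2}.$$
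Hence $\rho\to0$ if $\kappa_2\to0$.

For (iii), apply (ii) to $\psi_F/\mathcal I$. Since $\max c_j^4\le\kappa_2\to0$, the central limit theorem applies to $S$. □

Part (ii) requires no smoothness of $\psi$. For a single contrast, therefore, smoothness affects the size of the best remainder but not the class of designs in which it vanishes.

## 5. The leading constant

In this section $q=1$. Put $h=\max h_j$, $\kappa=\kappa_2$ and
$$\kappa_*=\sum_{j,l}c_jc_lH_{jl}^2.$$
The proof below shows that $0\le\kappa_*\le\kappa$.

**THEOREM 5.1.** *Suppose that (C.1)–(C.3) and (C.8) hold and that $h\to0$. Then*
$$\rho=\frac{\operatorname{Var}\psi'(e_1)}{\mathcal I}\,\kappa-\frac{\{E\psi''(e_1)\}^2}{2\mathcal I^2}\,\kappa_*+o(\kappa).\tag{5.1}$$
*If $\psi=\psi_F/\mathcal I$, the minimax mean squared error of $A\theta$ is $1/\mathcal I$ plus the right side of (5.1).*

**PROOF.** Let $\rho_0$ denote the first two terms of (5.1). Put $\varphi(x)=\psi(x)-x$, $\beta=E\psi''(e_1)$ and $\chi_0=\psi_F/\mathcal I$. Then $E\varphi'(e_1)=0$ and $E(\varphi'\chi_0)(e_1)=\beta/\mathcal I$.

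Let $U=\operatorname{diag}(c_j)$, $B_1=UH$ and $B_2=HUH$. We have
$$|B_1|^2=\kappa,\qquad |B_2|^2=\operatorname{tr}B_1^2=\operatorname{tr}(B_1B_2)=\kappa_*.$$
The squared diagonal entries of each matrix sum to at most $h\kappa$. For $B_2$, this follows from $(\sum_lH_{jl}^2c_l)^2\le h_j\sum_lH_{jl}^2c_l^2$.

For functions $g_1,g_2$ of mean zero, define
$$Q(g_1,g_2)=\sum_{j\ne l}\Big\{(B_1)_{jl}\varphi'(e_j)-\frac\beta2(B_2)_{jl}g_1(e_j)\Big\}g_2(e_l).$$
Pairing the terms $(j,l)$ and $(l,j)$ gives
$$EQ(\chi_0,\chi_0)^2=\frac{\kappa\operatorname{Var}\psi'(e_1)}{\mathcal I}+\frac{\beta^2\kappa_*}{\mathcal I^2}\Big(1+\frac12-2\Big)+O(h\kappa)=\rho_0+O(h\kappa).$$

Fix a small $\delta>0$. As in Theorem 4.3, choose a bounded smooth $\chi$ with bounded derivatives such that $E\chi(e_1)=0$, $E\chi'(e_1)=1$ and $\|(\chi-\chi_0)(e_1)\|_2\le\delta$. By (2.2), both $Q(\chi,\chi_0)$ and $Q(\chi,\chi)$ are within $C\delta\kappa^{1/2}$ of $Q(\chi_0,\chi_0)$ in $L^2$. From now on, constants multiplying powers of $h$ may depend on $\chi$.

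For the lower bound, use the field
$$v=\mathcal I^{-1}X^\top\{B_1^\top\varphi'(e)-(\beta/2)B_2\chi(e)\},$$
which has mean zero. The variable $D_v$ is $Q(\chi,\chi_0)$ plus a sum of centred diagonal terms with variance $O(h\kappa)$. Only the diagonal terms are correlated with $S$. Since $E(\psi g^*)(e_1)=E(\psi'g)(e_1)$ for admissible $g$,
$$ESD_v=\mathcal I^{-1}\{\kappa\operatorname{Var}\psi'(e_1)-(\beta/2)\kappa_*E(\varphi'\chi)(e_1)\}=\rho_0+O(\delta\kappa).$$
The argument for (3.4), applied to $-v$, gives
$$\liminf_{\tau\to\infty}E_\tau R^2\ge2ESD_v-ED_v^2\ge\rho_0-C\delta\kappa-o(\kappa).$$

For the upper bound we take two steps from least squares. In this proof only, let $r=(I-H)e$ be the ordinary residual vector. Put $\gamma(x)=\chi(x)-x$ and
$$\tilde r=r-H\{\gamma(r)-E\gamma(r)\},\qquad T=\sum_jc_j\{Y_j+\varphi(\tilde r_j)-E\varphi(\tilde r_j)\}.$$
Then $R=Z-EZ$, where $Z=\sum c_j\{\varphi(\tilde r_j)-\varphi(e_j)\}$. With $\zeta=H\chi(e)$, we compare $Z$ with
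$$Z_0=\sum_jc_j\{-\varphi'(e_j)\zeta_j+\beta\zeta_j^2/2\}.$$
Only diagonal terms remain in $Z_0+Q(\chi,\chi)$, so its variance is $O(h\kappa)$. The Efron–Stein inequality and (C.8) give $\operatorname{Var}g(e)\le CE|\nabla g|^2$ on $\mathbb R^n$. It therefore suffices to prove that $\nabla Z\approx\nabla Z_0$, where $\approx$ means that the difference has mean squared norm $O(h\kappa)$.

Write $\circ$ for the coordinatewise product. For fixed $w$, the gradient of $w^\top\{\gamma(r)-\gamma(e)\}$ is
$$(I-H)[w\circ\{\gamma'(r)-\gamma'(e)\}]-H\{w\circ\gamma'(e)\}.$$
Its mean squared norm is $O(h|w|^2)$, because $E\gamma'(e_1)=0$. Taking $w$ to be a column of $H$ shows that $E(\tilde r_j-e_j+\zeta_j)^2=O(hh_j)$. Also $E\zeta_j^4=O(h_j^2)$ by (2.3). Taylor's theorem now gives
$$U\varphi'(\tilde r)\approx U\{\varphi'(e)-\varphi''(e)\circ\zeta\}.\tag{5.2}$$

Next, if $g_1,g_2$ are bounded with mean zero and $B$ is $B_1$, $B_1^\top$ or $B_2$, then
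$$H\{g_1(e)\circ Bg_2(e)\}\approx0.\tag{5.3}$$
Indeed, (2.2) bounds the contribution of the off-diagonal entries by $O(h|B|^2)$. The diagonal entries contribute $O(\sum B_{jj}^2)$.

Put $y=B_1^\top\varphi'(e)-\beta B_2\chi(e)$. By (5.2), and (5.3) with $g_1=\varphi''-\beta$, we have $HU\varphi'(\tilde r)\approx y$. By (5.3) with $g_1=\gamma'$, we have $H\{\gamma'(e)\circ y\}\approx0$. Furthermore, $\gamma'(r)\circ y\approx\gamma'(e)\circ y$, since (2.3) gives
$$\sum_j\|(He)_j\|_4^2\|y_j\|_4^2=O(h\kappa).$$
With $\Gamma=\operatorname{diag}\gamma'(r)$, the chain rule therefore yields
$$\begin{aligned}\nabla Z&=U\{\varphi'(\tilde r)-\varphi'(e)\}-\{I+(I-H)\Gamma\}HU\varphi'(\tilde r)\\&\approx-U\{\varphi''(e)\circ\zeta\}-\chi'(e)\circ y=\nabla Z_0.\end{aligned}$$
Thus $ER^2\le\rho_0+C\delta\kappa+o(\kappa)$. Letting $\delta\to0$ proves (5.1), and (3.5) gives the last assertion. □

For symmetric $F$ whose efficient score meets these conditions, the minimax mean squared error is
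$$\mathcal I^{-1}\{1+\gamma_F^2\kappa+o(\kappa)\},\qquad \gamma_F^2=\operatorname{Var}\psi_F'(e_1)/\mathcal I^2.$$
Here $\gamma_F$ is the statistical curvature of Efron (1975), and $\kappa$ takes the place of $1/n$ in his formula. For logistic errors $\gamma_F^2=1/5$. With equal leverages, the unavoidable relative loss is then asymptotic to $p/(5n)$ throughout the range $p=o(n)$.

## 6. Unknown error distribution

Let $q=1$ and suppose that (C.9) holds. When $F$ is unknown we must estimate both the efficient score and the centring in (4.2). The centring is the harder of the two, because a small bias in each term may be multiplied by $\sum|c_j|$. We handle it by recovering the characteristic function $z_F$ of the errors from the residuals at rate $N^{-1/2}$.

For a function $z$ with $|z|\le1$, put
$$m_j(z,s)=\prod_{l\ne j}z(-sG_{jl}),$$
and let $\bar m(z,s)$ be its average over $j\in\mathcal G$. Then $E\exp(isr_j)=z_F(s)m_j(z_F,s)$. Define
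$$L(s)=N^{-1}\sum_{j\in\mathcal G}\{\exp(isr_j)-isr_j\}.$$
Starting from $z_0\equiv1$, let $z_{\nu+1}(s)$ be the point of the closed unit disc nearest to
$$L(s)+z_\nu(s)\{1-\bar m(z_\nu,s)\},$$
and set $\hat z=z_N$.

Let $w_j=c_j-N^{-1}\sum_{l\in\mathcal G}c_l$ on $\mathcal G$, and let $w_j=0$ elsewhere. By (C.9), $\varepsilon=\eta^{1/4}+|w-c|\to0$. For $|s|\le\eta^{-1/4}$ define
$$\hat M(s)=\sum_{j\in\mathcal G}w_j\{\exp(isr_j)-\hat z(s)m_j(\hat z,s)\},$$
and put $\hat M(s)=0$ otherwise. This observable process estimates
$$M(s)=\sum_jc_j\{\exp(ise_j)-z_F(s)-isz_F(s)e_j\}.$$

**LEMMA 6.1.** *Suppose that (C.3) and (C.9) hold. For all large $n$ and all $s$,*
$$\|\hat M(s)-M(s)\|_2\le C\varepsilon(1+s^4).$$

**PROOF.** For $|s|>\eta^{-1/4}$ this follows from $\|M(s)\|_2\le1+\sigma|s|$. Suppose that $|s|\le\eta^{-1/4}$ and that $\eta\le1/2$.

Apply Lemma 4.2 to the matrix defining $(r_j)_{j\in\mathcal G}$, which has norm at most 2. This gives $\operatorname{Var}L(s)\le Cs^4/N$. Also $EL(s)=z_F(s)\bar m(z_F,s)$. Put
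$$d_\nu=\sup_{0<|s|\le\eta^{-1/4}}s^{-2}\|z_\nu(s)-z_F(s)\|_2,$$
so that $d_0\le\sigma^2/2$. Note that $z_\nu(0)=1$ and $|G_{jl}|\le1$. Telescoping the products and using (4.1), we find
$$\|m_j(z_\nu,s)-m_j(z_F,s)\|_2\le2\eta s^2d_\nu,\qquad|1-m_j(z_F,s)|\le\sigma^2\eta s^2.\tag{6.1}$$
Projection on the disc is a contraction, so
$$|z_{\nu+1}-z_F|\le|L-EL|+|z_\nu-z_F|\,|1-\bar m(z_F,\cdot)|+|\bar m(z_\nu,\cdot)-\bar m(z_F,\cdot)|.$$
Hence $d_{\nu+1}\le CN^{-1/2}+(\sigma^2\eta^{1/2}+2\eta)d_\nu$, and $d_N\le CN^{-1/2}$ for large $n$.

Since $\sum w_j=0$, the error in the centring of $\hat M$ is
$$(\hat z-z_F)\sum_jw_j\{m_j(z_F,s)-1\}+\hat z\sum_jw_j\{m_j(\hat z,s)-m_j(z_F,s)\}.$$
By (6.1) and $\sum|w_j|\le N^{1/2}$, its $L^2$ norm is at most $C\eta(1+s^4)$.

With the exact centring, Theorem 4.1 applies to $\varphi_j(x)=\exp(isx)$ with $B_j=s^2+s^4$. It shows that the process differs from
$$\sum_jw_j\{\exp(ise_j)-z_F(s)\}-isz_F(s)\,w^\top Ge$$
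by at most $C\eta^{1/2}(1+s^2)$ in $L^2$.

Finally, $G^\top w=\{H-\operatorname{diag}(h_j)\}\tilde w$, where $\tilde w_j=w_j/(1-h_j)$ on $\mathcal G$ and $\tilde w_j=0$ elsewhere. Since $Hc=c$, it follows that $|G^\top w-c|\le|w-c|+4\eta$. Replacing $w$ and $G^\top w$ by $c$ completes the proof. □

We estimate the score by the penalised criterion of Cox (1985). Feng, Kao, Xu and Samworth (2024) use the same score-matching principle in fixed-dimensional regression.

Let $\Phi$ be the standard normal law. Let $\mathcal H$ be the Hilbert space of real functions
$$\varphi(x)=\int\exp(isx)g(s)\,d\Phi(s),\qquad\|\varphi\|_{\mathcal H}^2=\int|g|^2\,d\Phi<\infty.$$
It contains the real functions whose Fourier transforms are smooth and compactly supported, so it is dense in $L^2(F)$. Put $\hat M[\varphi]=\operatorname{Re}\int\hat Mg\,d\Phi$, and define $M[\varphi]$ similarly. Then
$$M[\varphi]=\sum_jc_j\{\varphi(e_j)-E\varphi(e_1)\}-E\varphi'(e_1)\sum_jc_je_j.\tag{6.2}$$

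With $\mu=\varepsilon^{1/4}$, let $\hat\varphi\in\mathcal H$ maximise
$$N^{-1}\sum_{j\in\mathcal G}\{2\varphi'(r_j)-\varphi(r_j)^2\}-\mu\|\varphi\|_{\mathcal H}^2.$$
Put $\hat\lambda=N^{-1}\sum_{j\in\mathcal G}\hat\varphi'(r_j)$ and
$$\hat T=\sum_jc_jY_j+\hat M[\hat\varphi]/\hat\lambda,$$
omitting the last term if $\hat\lambda=0$. This estimator does not depend on $F$. In particular, it does not require the scale to be known.

**THEOREM 6.1.** *Suppose that $q=1$ and (C.9) holds. For every $F$ satisfying (C.1) and (C.3),*
$$\hat T-A\theta=\mathcal I^{-1}\sum_jc_j\psi_F(e_j)+o_p(1),$$
*and $\hat T-A\theta\to N(0,1/\mathcal I)$ in distribution, uniformly in $\theta$.*

**PROOF.** The law of $\hat T-A\theta$ does not depend on $\theta$. Lemma 6.1 and the Cauchy–Schwarz inequality show that, as linear functionals on $\mathcal H$, $\hat M-M$ has norm $O_p(\varepsilon)$ and $M$ has norm $O_p(1)$.

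The functionals $\varphi\mapsto\varphi(x)$ and $\varphi\mapsto\varphi'(x)$ are represented by elements $K_x$ and $K_x'$ of $\mathcal H$, which are bounded and Lipschitz in $x$. Let $\hat\Sigma$ and $\hat b$ be the averages of $K_{r_j}\otimes K_{r_j}$ and $K_{r_j}'$ over $\mathcal G$. Then $\hat\varphi=(\hat\Sigma+\mu)^{-1}\hat b$, so $\|\hat\varphi\|_{\mathcal H}\le C/\mu$.

Put $\Sigma=E(K_{e_1}\otimes K_{e_1})$ and $b=EK_{e_1}'$. Since $N\eta\ge\sum_{j\in\mathcal G}c_j^2\to1$,
$$\|\hat\Sigma-\Sigma\|+\|\hat b-b\|_{\mathcal H}=O_p\Big(N^{-1/2}+N^{-1}\sum_{j\in\mathcal G}E|\xi_j|\Big)=O_p(\varepsilon).$$
With $\varphi_\mu=(\Sigma+\mu)^{-1}b$, the resolvent identity gives
$$\|\hat\varphi-\varphi_\mu\|_{\mathcal H}=O_p(\varepsilon/\mu^2)=o_p(1).$$
Consequently $\hat\lambda=E\varphi_\mu'(e_1)+o_p(1)$ and $\hat M[\hat\varphi]=M[\varphi_\mu]+o_p(1)$.

Because $E\varphi'(e_1)=E(\varphi\psi_F)(e_1)$, the function $\varphi_\mu$ minimises
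$$E(\varphi-\psi_F)^2(e_1)+\mu\|\varphi\|_{\mathcal H}^2.$$
By density, $\varphi_\mu\to\psi_F$ in $L^2(F)$, and hence $E\varphi_\mu'(e_1)\to\mathcal I$. Substitution in (6.2) gives the representation. The normal limit follows because $\max c_j^4\le\kappa_2\to0$. □

Consider a slope contrast in a model with an intercept, where the assumption $Ee_1=0$ costs nothing. Suppose that $p/n\to0$ or, more generally, that a fixed positive fraction of the leverages tend to zero. Theorems 3.2 and 6.1, with the remark after (C.9), give a complete answer in this case. An estimator that is efficient, uniformly in $\theta$, for every $F$ with finite information and fourth moment exists if and only if $\kappa_2\to0$.

We close with an example showing that neither a moment condition nor the second term in (C.9) can simply be omitted. Let the first $N$ observations share one mean, and give each remaining observation its own mean. Take the contrast between the common mean and the average of the others. If $N\to\infty$ and $N/n\to0$, then
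$$p/n\to1,\qquad\sum_jc_j=0,\qquad\kappa_2\le1/N+N/n\to0.$$
Theorem 4.3 applies, although all but $N$ leverages equal one. Up to a factor tending to one, the standardised error of any regression equivariant estimator is
$$N^{1/2}\{t(e_1,\dots,e_N)-\bar e\},$$
where $t$ is location equivariant and $\bar e$ is the average of the other errors.

If $F$ has infinite variance, the concentration function of $n^{1/2}\bar e$ tends to zero at every fixed width [Esseen (1968)]. When $N/n\to0$ slowly enough, no equivariant estimator then has a standardised error that is bounded in probability.

If $F$ has finite variance and $N=\lfloor n^{1/2}\rfloor$, then $N^{1/2}(\bar e-Ee_1)\to0$ in probability. An adaptive equivariant estimator would make $t$ an estimator of the mean with asymptotic variance $1/\mathcal I$ for every such $F$ with finite information and fourth moment. Consider the exponential family generated by a compactly supported density of finite information. In this family the asymptotic variance is at least $\operatorname{Var}e_1$ at almost every parameter value [Bahadur (1964)], and $\operatorname{Var}e_1>1/\mathcal I$. For this slope contrast, then, the Cramér–Rao bound is attainable when $F$ is known, but no equivariant estimator attains it for all such $F$.
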